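# Tails and Higher Moments of the Prediction Error for Functional Linear Regression with Bounded Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong and Ng showed that a boundedness condition can replace the usual kurtosis condition in functional linear regression without changing the mean square rate $n^{-1/(1+\theta)}$, where $\theta$ is the exponent of the effective dimension. We determine how far this guarantee can be strengthened. Under their assumptions, with the slope in the unit ball of the reproducing kernel Hilbert space, we find up to constants the minimax probability of a prediction error larger than $t\le 1/3$, and every minimax moment of order $q\ge2$. For $q\geq4$ the rate is $(\log n)/n$, whatever $\theta$ is. Regularized least squares is polynomially suboptimal for every $q>2$, however it is tuned, but a pointwise combination of $O(\log^2 n)$ such fits is optimal. For sample paths bounded in $\mathcal L^2$ we find the minimax $q$-th moment, $2<q<4$, for each individual kernel. In that setting the third moment is of order $1/n$ with no assumption on eigenvalue decay.

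**Key words:** Functional linear regression, Regularized least squares, Minimax lower bound, Effective dimension, $L^q$ risk

**AMS classification:** 62G08, 62C20, 62J05

## 1 Introduction

When a response is predicted from a curve, the mean square error does not tell whether all predictions are slightly wrong or a few are badly wrong. This paper studies that distinction in the functional linear model

$$Y=\eta_0(X)+\epsilon,\qquad \eta_0(X)=\int_{\mathbb I}X(u)\beta_0(u)\,du. \tag{1}$$

Here $\mathbb I$ is a compact interval, $X$ is a centered random element of $\mathcal L^2=\mathcal L^2(\mathbb I)$, and the noise $\epsilon$ is centered and independent of $X$. The slope $\beta_0$ belongs to the reproducing kernel Hilbert space $\mathcal H_K$ of a continuous kernel $K$, and $\mathcal H_K$ is dense in $\mathcal L^2$. Throughout we normalize $\|\beta_0\|_K\le1$ and $\mathbb E\epsilon^2\le1$.

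Given $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, regularized least squares predicts by $\eta_{n,\lambda}(x)=\langle x,\beta_{n,\lambda}\rangle$, where

$$\beta_{n,\lambda}=\arg\min_{\beta\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(Y_i-\langle X_i,\beta\rangle)^2+\lambda\|\beta\|_K^2\Big\}. \tag{2}$$

Let $L_K$ and $L_C$ be the integral operators of $K$ and of the covariance function of $X$, and put $T=L_K^{1/2}L_CL_K^{1/2}$. Tong and Ng [13] assume

$$\|L_K^{1/2}X\|\le1\quad\text{almost surely} \tag{3}$$

(we normalize their constant to 1) and, for some $0<\theta\le1$ and $c>0$,

$$D(\lambda):=\mathrm{Tr}\big((T+\lambda I)^{-1}T\big)\le c\lambda^{-\theta},\qquad\forall\lambda>0. \tag{4}$$

They prove that (2) has excess risk of order $n^{-1/(1+\theta)}$ in probability. They propose (3) as a realistic substitute for the condition of Cai and Yuan [2],

$$\mathbb E\langle X,f\rangle^4\le c'\big(\mathbb E\langle X,f\rangle^2\big)^2,\qquad\forall f\in\mathcal L^2. \tag{5}$$

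Condition (5), however, gives more than a mean square rate. It turns an excess risk of order $n^{-1/(1+\theta)}$ for (2) into a fourth moment of order $n^{-2/(1+\theta)}$, so large errors are rare. We ask how much of this remains under (3).

For a prediction rule $\hat\eta$ and a new curve $X^*$, define

$$R_q(\hat\eta)=\mathbb E|\hat\eta(X^*)-\eta_0(X^*)|^q,\qquad Q_t(\hat\eta)=\mathbb P\big(|\hat\eta(X^*)-\eta_0(X^*)|>t\big),$$

where both the sample and $X^*$ are random. Thus $R_2$ is the expected excess risk. Let $\mathcal P_\theta$ be the class of models satisfying (3) and (4), and write

$$N=n^{\theta/(1+\theta)},\qquad\text{so that}\quad N/n=n^{-1/(1+\theta)}.$$

Our main result is that, for all large $n$ and uniformly in $0<t\le1/3$,

$$\inf_{\hat\eta}\sup_{\mathcal P_\theta}Q_t(\hat\eta)\asymp\Psi_n(t):=\min\Big\{1,\frac{\log(1+Nt^2)}{nt^4}\Big\}, \tag{6}$$

and

$$\inf_{\hat\eta}\sup_{\mathcal P_\theta}R_q(\hat\eta)\asymp\Phi_n(q):=\begin{cases}N^{2-q/2}/n,&2\le q<4,\\ (\log n)/n,&q\ge4.\end{cases} \tag{7}$$

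One explicit rule, depending only on $K$, $n$ and $\theta$, attains all these bounds. In particular, no rule recovers under (3) the fourth moment available under (5). The best rule nevertheless makes errors of constant size on only a fraction of order $(\log n)/n$ of new curves.

The scheme (2) falls well short of this. For some model in $\mathcal P_\theta$ it makes errors of constant size on a fraction of order $n^{-1/(1+\theta)}$ of new curves, for all $\lambda$ at once. Even with Gaussian noise, the best $R_q$ among rules linear in the responses is of order $n^{-q/(q+2\theta)}$.

The motivation for (3) in [13] is that real curves are bounded. We therefore also treat the class $\mathcal B_K$ of models with $\|X\|\le1$ almost surely, without assuming (4). Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $L_K$, normalized for this class so that $\mu_1=1$. For $2<q<4$ and large $n$ we show, with constants depending only on $q$, that

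$$\inf_{\hat\eta}\sup_{\mathcal B_K}R_q(\hat\eta)\asymp\frac1n\Big(\sum_{k:\ n\mu_k\ge k^2}\mu_k^{\frac{q-2}{4-q}}\Big)^{\frac{4-q}2}. \tag{8}$$

Section 2 fixes notation and defines the prediction rule. Section 3 contains the proofs and a comparison with earlier work. Section 4 concludes.

## 2 The Multiscale Regularization Model

### 2.1 Preliminaries

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $\theta$, $c$ and $q$. The sample size is assumed to exceed a threshold depending on the same quantities.

Let $\{\psi_k\}$ be an orthonormal basis of $\mathcal L^2$ with $L_K\psi_k=\mu_k\psi_k$. Density of $\mathcal H_K$ gives $\mu_k>0$, and continuity of $K$ gives $\sum_k\mu_k<\infty$. Write $Z=L_K^{1/2}X$ and $\beta_0=L_K^{1/2}f_0$. Then

$$\|f_0\|\le1,\qquad\eta_0(X)=\langle Z,f_0\rangle,\qquad T=\mathbb E(Z\otimes Z).$$

Under (3) we have $|\eta_0(X)|\le1$. Define

$$\ell_\lambda(z)=\langle z,(T+\lambda I)^{-1}z\rangle,\qquad f_\lambda=(T+\lambda I)^{-1}Tf_0,\qquad A(\lambda)=\mathbb E\langle Z,f_\lambda-f_0\rangle^2.$$

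Then $\mathbb E\ell_\lambda(Z)=D(\lambda)$, and (3) gives $\lambda\ell_\lambda(Z)\le1$. If $(\tau_k,\varphi_k)$ are the eigenpairs of $T$, then

$$A(\lambda)=\sum_k\frac{\tau_k\lambda^2}{(\tau_k+\lambda)^2}\langle f_0,\varphi_k\rangle^2.$$

Hence $A$ is nondecreasing, $A(\lambda)\le\lambda/4$, and $\int_0^\infty A(\lambda)\lambda^{-2}d\lambda\le1$. If $\lambda_{j+1}\ge\gamma\lambda_j$ for some $\gamma>1$, integration over the disjoint intervals $[\lambda_j,\gamma\lambda_j)$ gives

$$\sum_j\frac{A(\lambda_j)}{\lambda_j}\le\frac{\gamma}{\gamma-1}. \tag{9}$$

So a single slope cannot have the worst possible bias at many scales.

The lower bounds over $\mathcal P_\theta$ use the following design, denoted by $\Pi(d,p,a)$, where $0<a\le1$ and $dp\le1$. The variable $Z$ takes each of the values $\pm a\psi_k$, $k\le d$, with probability $p/2$, and is zero otherwise. The corresponding curves are $X=\pm a\mu_k^{-1/2}\psi_k$. This design is centered and satisfies (3). Since $y/(1+y)\le y^\theta$ for $y\ge0$, it satisfies (4) whenever

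$$d(pa^2)^\theta\le c. \tag{10}$$

### 2.2 The Formulation

Let $J\ge2$ be an integer with $4J\le n$. Take $4J$ disjoint blocks of the sample, each of size $b=\lfloor n/(4J)\rfloor\ge n/(8J)$, and solve (2) on each block with parameter $\lambda$. Let $M_{\lambda,J}(x)$ be the median of the $4J$ predictions at $x$.

We use one such median for each error size $t_j=2^{-j}$. Given pairs $(\lambda_j,J_j)$ for $1\le j\le m$, put $M_j=M_{\lambda_j,J_j}$. Start from $\eta^{(0)}=0$, and let

$$\eta^{(j)}(x)=\text{the point of }\big[\eta^{(j-1)}(x)-6t_j,\ \eta^{(j-1)}(x)+6t_j\big]\text{ nearest to }M_j(x). \tag{11}$$

The multiscale rule $\tilde\eta$ is $\eta^{(m)}$ truncated to $[-1,1]$. The parameters $\lambda_j$ will increase with $j$. Thus lightly regularized fits locate the prediction roughly, and more heavily regularized fits may move it only a little.

## 3 The Analysis

We begin with a single median. The key is to control the error at each new curve separately.

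**Theorem 3.1.** *Assume (3) and $b\lambda\ge1$. Then for every $t>0$,*

$$Q_{2t}(M_{\lambda,J})\le\frac{A(\lambda)}{t^2}+\mathbb E\min\Big\{1,\Big(\frac{144\,\ell_\lambda(Z)}{bt^2}\Big)^J\Big\}. \tag{12}$$

*Moreover, $R_2(M_{\lambda,J})\le\lambda/2+576D(\lambda)/b$.*

**Proof:** Fix $x$, put $z=L_K^{1/2}x$, and consider one block. With sums running over that block, let

$$T_b=\frac1b\sum_iZ_i\otimes Z_i,\qquad g_b=\frac1b\sum_i\epsilon_iZ_i,\qquad\hat\ell=\langle z,(T_b+\lambda I)^{-1}z\rangle.$$

By (3) and independence, every fixed $v\in\mathcal L^2$ satisfies

$$\mathbb E\|(T_b-T)v\|^2\le\langle v,Tv\rangle/b. \tag{13}$$

Take $v=(T+\lambda I)^{-1}z$. Then $z=(T_b+\lambda I)v+(T-T_b)v$, so

$$\hat\ell=\langle v,(T_b+\lambda I)v\rangle+2\langle v,(T-T_b)v\rangle+\|(T_b+\lambda I)^{-1/2}(T-T_b)v\|^2.$$

The first two terms have means $\ell_\lambda(z)$ and $0$. By (13), the third has mean at most $\ell_\lambda(z)/(b\lambda)$. Therefore

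$$\mathbb E\hat\ell\le2\ell_\lambda(z). \tag{14}$$

The block predicts $\langle z,\hat f\rangle$, where $\hat f=(T_b+\lambda I)^{-1}(T_bf_0+g_b)$. Since $\lambda f_\lambda=T(f_0-f_\lambda)$,

$$\langle z,\hat f-f_\lambda\rangle=\langle z,(T_b+\lambda I)^{-1}g_b\rangle+\langle z,(T_b+\lambda I)^{-1}(T_b-T)(f_0-f_\lambda)\rangle.$$

Given the curves, the first term is centered with variance at most $\hat\ell/b$. The second is at most $(\hat\ell/\lambda)^{1/2}\|(T_b-T)(f_0-f_\lambda)\|$ in absolute value. The Cauchy–Schwarz inequality, (13), (14) and $A(\lambda)\le\lambda/4$ give

$$\mathbb E|\langle z,\hat f-f_\lambda\rangle|\le\tfrac32\sqrt{2\ell_\lambda(z)/b}\le3\sqrt{\ell_\lambda(z)/b}.$$

If the median differs from $\langle z,f_\lambda\rangle$ by more than $t$, so do at least $2J$ of the $4J$ independent predictions. By Markov's inequality,

$$\mathbb P\big(|M_{\lambda,J}(x)-\langle z,f_\lambda\rangle|>t\big)\le2^{4J}\Big(\frac{9\ell_\lambda(z)}{bt^2}\Big)^J=\Big(\frac{144\ell_\lambda(z)}{bt^2}\Big)^J. \tag{15}$$

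Together with $\mathbb P(|\langle Z,f_\lambda-f_0\rangle|>t)\le A(\lambda)/t^2$, this proves (12). As $J\ge2$, integrating (15) gives $\mathbb E|M_{\lambda,J}(x)-\langle z,f_\lambda\rangle|^2\le288\ell_\lambda(z)/b$. The bound on $R_2$ follows. □

The recursion (11) combines the guarantees of the different levels.

**Theorem 3.2.** *Assume (3) and let $\pi_j=Q_{2t_j}(M_j)$. For $t\ge2t_m$ and $q\ge2$,*

$$Q_t(\tilde\eta)\le\sum_{j:\,16t_j>t}\pi_j,\qquad R_q(\tilde\eta)\le\sum_{j=1}^m(16t_j)^q\pi_j+(2t_m)^{q-2}\min\{4t_m^2,R_2(M_m)\}.$$

**Proof:** All functions are evaluated at $X^*$. Call level $j$ good if $|M_j-\eta_0|\le2t_j$. Note that $|\eta^{(0)}-\eta_0|\le2t_0$. If $|\eta^{(j-1)}-\eta_0|\le2t_{j-1}=4t_j$ and level $j$ is good, then $\eta^{(j)}=M_j$.

If all levels are good, it follows that $\eta^{(m)}=M_m$, with error at most $2t_m$. Otherwise let $j$ be the first level that is not good. Then

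$$|\eta^{(m)}-\eta_0|\le4t_j+\sum_{i\ge j}6t_i\le16t_j,$$

and this case has probability at most $\pi_j$. The final truncation does not increase the error, so both bounds follow. □

We can now prove the upper bounds in (6) and (7).

**Theorem 3.3.** *Let $m=\lceil\log_4N\rceil$, $J_j=m-j+2$ and $\lambda_j=C_0J_j/(nt_j^2)$, where $C_0=8\cdot32\cdot144$. Then for all $t>0$ and $q\ge2$,*

$$\sup_{\mathcal P_\theta}Q_t(\tilde\eta)\lesssim\Psi_n(t),\qquad\sup_{\mathcal P_\theta}R_q(\tilde\eta)\lesssim\Phi_n(q).$$

**Proof:** The block sizes satisfy $b_j\lambda_jt_j^2\ge32\cdot144$. Hence Theorem 3.1 applies, and the last term of (12) at level $j$ is at most

$$\mathbb E\big(\lambda_j\ell_{\lambda_j}(Z)/32\big)^{J_j}\le32^{-J_j}\lambda_jD(\lambda_j).$$

We have $n^\theta=N^{1+\theta}$ and $4^{m-j-1}<Nt_j^2\le4^{m-j}$. By (4),

$$D(\lambda_j)\le c(nt_j^2)^\theta=cN(Nt_j^2)^\theta\le cN4^{m-j}\le c\,16^{m-j}t_j^{-2}.$$

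Consequently

$$\pi_j\le\rho_j\frac{C_0J_j}{nt_j^4},\qquad\text{where }\rho_j=\frac{A(\lambda_j)}{\lambda_j}+c\,2^{-J_j}. \tag{16}$$

Since $\lambda_{j+1}\ge2\lambda_j$, (9) gives $\sum_j\rho_j\le2+c$. Theorem 3.1 also gives $R_2(M_m)\lesssim N/n$. By Theorem 3.2 and $t_m\asymp N^{-1/2}$,

$$R_q(\tilde\eta)\lesssim\frac1n\max_{j\le m}J_jt_j^{q-4}+\frac{N^{2-q/2}}n.$$

For $q<4$ we have $J_jt_j^{q-4}=t_m^{q-4}(m-j+2)2^{-(4-q)(m-j)}\lesssim N^{2-q/2}$. For $q\ge4$ the maximum is at most $m+1\lesssim\log n$. This proves the moment bounds.

For the tail, note that $J_j\lesssim\log(1+Nt_j^2)$ and that $s\mapsto s^{-4}\log(1+Ns^2)$ is decreasing. If $t\ge2t_m$, Theorem 3.2 and (16) therefore give $Q_t(\tilde\eta)\lesssim\log(1+Nt^2)/(nt^4)$. If $t<2t_m$, then $Nt^2<4$, and the same bound follows from $Q_t\le R_2/t^2\lesssim N/(nt^2)$. □

These bounds cannot be improved, and the logarithms in them are necessary.

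**Theorem 3.4.** *For every prediction rule $\hat\eta$, every $0<t\le1/3$ and every $q\ge2$,*

$$\sup_{\mathcal P_\theta}Q_t(\hat\eta)\gtrsim\Psi_n(t),\qquad\sup_{\mathcal P_\theta}R_q(\hat\eta)\gtrsim\Phi_n(q).$$

*This holds even if the noise is standard Gaussian and the law of $X$ is known.*

**Proof:** Put $y=Nt^2$. For a small constant $c_1\le1/36$, let

$$s=\Big\lfloor\min\Big\{N,\frac1{9t^2}\Big\}\Big\rfloor,\quad G=4+\lfloor y\rfloor,\quad d=sG,\quad a=3t\sqrt s,\quad p=\min\Big\{\frac1d,\frac{c_1\log G}{nt^2}\Big\}.$$

Then $s\ge1$, $a\le1$, $d\le5N$ and $pa^2\le9c_1d/n$. Thus $d(pa^2)^\theta\le25(9c_1)^\theta$, and $\Pi(d,p,a)$ satisfies (10) when $c_1$ is small.

Split $\{1,\dots,d\}$ into $s$ groups of size $G$. Choose an index $k_g$ uniformly from each group $g$, independently, and let $f_0=s^{-1/2}\sum_g\psi_{k_g}$. At $Z=a\psi_k$ the regression function equals $3t$ if $k$ was chosen, and $0$ otherwise.

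Fix the choices outside group $g$. The $G$ possible laws of the sample have pairwise Kullback–Leibler divergence $9npt^2\le\frac14\log G$. By Fano's inequality [14], any estimate of $k_g$ is wrong with probability at least

$$1-\frac{\frac14\log G+\log2}{\log G}\ge\frac14.$$

If $\hat\eta$ has error at most $t$ at all the points $a\psi_k$ of the group, its largest value among them identifies $k_g$. Each of these points has probability $p/2$. Summing over the groups, the average of $Q_t(\hat\eta)$ over $f_0$ is at least

$$\frac{sp}8=\frac18\min\Big\{\frac1G,\frac{c_1s\log G}{nt^2}\Big\}.$$

Both entries of the minimum are $\gtrsim\Psi_n(t)$. For the first, $G\Psi_n(t)\le4+y^2/(nt^4)=4+N^2/n\le5$. For the second, $s\ge\min\{y,1\}/(18t^2)$ and $\min\{y,1\}\log G\ge\log(1+y)$.

Finally, use $R_q\ge t^qQ_t$, with $t=1/(3\sqrt N)$ when $q<4$ and $t=1/3$ when $q\ge4$. □

At $t=1/3$ there is a single group. The fourth moment conditional on the sample is then $\gtrsim(\log n)/n$ with probability at least $1/4$. So the gap between (3) and (5) is not caused by rare training samples.

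We turn to regularized least squares itself. Call a rule *linear* if $\hat\eta(x)=\sum_iw_i(x)Y_i$, where the weights may depend arbitrarily on $x,X_1,\dots,X_n$. Let $\mathcal G_\theta$ be the subclass of $\mathcal P_\theta$ with standard Gaussian noise, and let $\mathbb P^*$ denote probability over $X^*$ alone.

**Theorem 3.5.** *(i) For each large $n$ there is a model in $\mathcal P_\theta$ for which, with probability at least $0.9$,*

$$\inf_{\lambda>0}\mathbb P^*\big(|\eta_{n,\lambda}(X^*)-\eta_0(X^*)|\ge1/2\big)\gtrsim n^{-1/(1+\theta)}.$$

*(ii) For $q\ge2$,*

$$\inf_{\hat\eta\ \mathrm{linear}}\ \sup_{\mathcal G_\theta}R_q(\hat\eta)\asymp n^{-q/(q+2\theta)},$$

*and (2) attains this order with $\lambda=n^{-q/(q+2\theta)}$.*

**Proof:** Both lower bounds use $\Pi(d,p,1)$ with $dp^\theta\le\min\{c,1\}$, which ensures (10) and $dp\le1$. Call $\{i:Z_i=\pm\psi_k\}$ cell $k$, and let $n_k$ be its size.

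(i) For a small constant $c_1$, put $\omega=c_1N$, $p=\omega/n$ and $d=\lceil40\omega\rceil+1$. Then $dp^\theta\le42c_1^{1+\theta}$ for large $n$. Let $f_0=\psi_1$. Let $\epsilon$ take each of the values $\pm2\omega$ with probability $1/(8\omega^2)$, and be zero otherwise. The prediction of (2) at $Z=\psi_k$ is

$$\frac{n_k\langle f_0,\psi_k\rangle+\sum_i\epsilon_i\langle Z_i,\psi_k\rangle}{n_k+n\lambda}.$$

Call an observation an outlier if its noise is nonzero. We exclude four events:

- Some $n_k$ exceeds $2\omega$. By Chernoff's bound, this has probability at most $de^{-\omega/3}$.
- Cell 1 contains an outlier. This has probability at most $1/(4\omega)$.
- Some cell contains at least two outliers. This has probability at most $d/(32\omega^2)$.
- Cells $2,\dots,d$ contain no outlier. This has probability at most $e^{-(d-1)/(4\omega)}\le e^{-10}$.

For large $n$ the total is below $0.1$. Outside these events, some cell $k\ge2$ contains exactly one outlier. If $n\lambda\ge2\omega$, the prediction at $\psi_1$ is at most $1/2$, while the true value is $1$. If $n\lambda<2\omega$, the prediction at $\psi_k$ has absolute value at least $1/2$, while the true value is $0$. In both cases the error is at least $1/2$ on a pair of opposite points of total probability $p=c_1N/n$.

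(ii) Put $\lambda=n^{-q/(q+2\theta)}$, so that $(n\lambda)^{q/2}=\lambda^{-\theta}$. Take $d=\lceil\lambda^{-\theta}\rceil$ and $p=c_1\lambda$ with $c_1$ small, and draw $f_0$ uniformly from $\{\psi_1,\dots,\psi_d\}$.

Condition on the training curves, and let $v_k$ be the Euclidean norm of the weights used at $Z=\psi_k$. For every $f_0$ the prediction there has variance $v_k^2$. When $f_0=\psi_k$, its mean is at most $v_k\sqrt{n_k}$. So the $q$-th moment of the error at this point, averaged over $f_0$, is at least

$$\max\big\{v_k^q,\ d^{-1}(1-v_k\sqrt{n_k})_+^q\big\}\ge2^{-q}\min\{n_k^{-q/2},d^{-1}\}.$$

We have $n_k\le2np$ with probability at least $1/2$, and then the right side is $\gtrsim1/d$. Multiplying by $p/2$ and summing over $k$ gives a risk $\gtrsim\lambda$.

For the upper bound let $V=\sum_iZ_i\otimes Z_i$. The error of (2) at $Z^*=L_K^{1/2}X^*$ is the sum of

$$B=-n\lambda\langle Z^*,(V+n\lambda I)^{-1}f_0\rangle$$

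and a conditionally centered Gaussian term. The latter has variance at most $\hat\ell/n\le1/(n\lambda)$, where $\hat\ell$ is as in Theorem 3.1 with $b=n$. By (14), its $q$-th moment is $\lesssim(n\lambda)^{1-q/2}D(\lambda)/n\lesssim\lambda$.

For $B$ we use the exchangeability argument of [11]. Let $V'=V+Z^*\otimes Z^*$ and $h=n\lambda(V'+n\lambda I)^{-1}f_0$. As $n\lambda\ge1$, the Sherman–Morrison formula gives $|B|\le2|\langle Z^*,h\rangle|$. Also $|B|\le1$, and $h$ is symmetric in the $n+1$ curves. Hence

$$\mathbb E|B|^q\le\mathbb EB^2\le\frac4{n+1}\mathbb E\langle h,V'h\rangle\le\lambda.\qquad□$$

For $q>2$, both rates in Theorem 3.5 exceed $\Phi_n(q)$ by a power of $n$. This is clear for $q\ge4$. For $2<q<4$ we have $\Phi_n(q)=n^{-(2+\theta(q-2))/(2+2\theta)}$ and

$$\frac{2+\theta(q-2)}{2+2\theta}-\frac q{q+2\theta}=\frac{\theta(q-2)(q-2+2\theta)}{(2+2\theta)(q+2\theta)}>0,\qquad\frac q{q+2\theta}>\frac1{1+\theta}.$$

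We next suppose that the curves themselves are bounded. Then large values of $\ell_\lambda(Z)$ are rare, and a fixed number of blocks suffices.

**Theorem 3.6.** *Let $\mu_1=1$ and $2<q<4$. Put*

$$r=\frac{q-2}{4-q},\qquad d=\max\{k:n\mu_k\ge k^2\},\qquad S=\sum_{k\le d}\mu_k^r,\qquad w=S^{(4-q)/2}.$$

*Then $\inf_{\hat\eta}\sup_{\mathcal B_K}R_q(\hat\eta)\asymp w/n$, with constants and sample size threshold depending only on $q$. A multiscale rule attains this order.*

**Proof:** Condition (3) holds because $\mu_1=1$. Let $\nu(x)=\#\{k:\mu_k>x\}$. We first show that

$$\mathbb P(\ell_\lambda(Z)>v)\le\frac{2\nu(\lambda v/2)}v,\qquad\forall v>0. \tag{17}$$

Let $E$ be the event on the left and $U=\mathbb E(\mathbf 1_EZ\otimes Z)$. Since $U\preceq T$,

$$v\,\mathbb P(E)\le\mathrm{Tr}\big(U(T+\lambda I)^{-1}\big)\le\mathrm{Tr}\big(U(U+\lambda I)^{-1}\big).$$

Compute the last trace in the basis $\{\psi_k\}$. Its $k$-th term is at most $1$, and also at most $\mu_k\mathbb E(\mathbf 1_E\langle X,\psi_k\rangle^2)/\lambda$. Use the first bound when $\mu_k>\lambda v/2$ and the second otherwise. As $\|X\|\le1$, the trace is at most $\nu(\lambda v/2)+v\mathbb P(E)/2$. This proves (17).

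*Upper bound.* Fix an integer $J>q/(4-q)$. Then $J\ge2$ and $J>1+r$. Use $J_j=J$ at every level, with block size $b\asymp n$, and take

$$m=\lceil\log_4n\rceil,\qquad\lambda_j=w\,t_j^{2-q}/b.$$

Since $w\ge1$, we have $b\lambda_j\ge1$ and $t_m^q\le w/n$. By Theorem 3.2 it suffices to show that $\sum_jt_j^q\pi_j\lesssim w/n$.

Put $u_j=bt_j^2/144$ and $x_j=\lambda_ju_j/2=wt_j^{4-q}/288$. The last term of (12) equals

$$\int_0^1Js^{J-1}\,\mathbb P\big(\ell_{\lambda_j}(Z)>su_j\big)\,ds.$$

Bound the probability by $1$ when $sx_j<\mu_{d+1}$, and by (17) otherwise. This gives

$$\pi_j\le\frac{A(\lambda_j)}{t_j^2}+\frac{2J}{u_j}\int_0^1s^{J-2}\,\#\{k\le d:\mu_k>sx_j\}\,ds+\min\Big\{1,\Big(\frac{\mu_{d+1}}{x_j}\Big)^J\Big\}.$$

We multiply each of the three terms by $t_j^q$ and sum over $j$.

The first sum is $(w/b)\sum_jA(\lambda_j)/\lambda_j$. It is $\lesssim w/n$ by (9) with $\gamma=2^{q-2}$.

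For the second, $t_j^q/u_j=144t_j^{q-2}/b$, and $\mu_k>sx_j$ is equivalent to $t_j^{q-2}<(288\mu_k/(sw))^r$. Summing a geometric series in $j$ for each $k$ and $s$, we get at most a constant times

$$\frac{Sw^{-r}}n\int_0^1s^{J-2-r}ds\lesssim\frac wn.$$

Here we used $S=w^{1+r}$ and $J>1+r$.

For the third, define $t_*$ by $t_*^{4-q}=288\mu_{d+1}/w$. Since $J(4-q)>q$,

$$\sum_jt_j^q\min\{1,(t_*/t_j)^{J(4-q)}\}\lesssim t_*^q.$$

The definition of $d$ gives $\mu_{d+1}\le4n(d/n)^2$ and $w\ge(d(d^2/n)^r)^{(4-q)/2}=n(d/n)^{q/2}$. Thus $t_*\lesssim(d/n)^{1/2}$ and $t_*^q\lesssim w/n$, as required.

*Lower bound.* For $k\le d$ define positive numbers by

$$\phi_k^2=\frac12\Big(\frac{\mu_k^r}S+\frac1d\Big),\qquad a_k=\sqrt{\mu_k}\,\phi_k,\qquad p_k=\frac1{8na_k^2}.$$

Then $\sum_k\phi_k^2=1$. Also $a_k^2\ge d/(2n)$, so $\sum_kp_k\le1/4$. Let $X$ take each of the values $\pm\psi_k$ with probability $p_k/2$, and be zero otherwise. Take standard Gaussian noise and $f_0=\sum_k\sigma_k\phi_k\psi_k$ with independent uniform signs $\sigma_k$. Then $\eta_0(\psi_k)=\sigma_ka_k$.

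Two sign vectors that differ only at $k$ give sample laws with Kullback–Leibler divergence $2np_ka_k^2=1/4$. By Pinsker's inequality their total variation distance is below $1/2$, so any estimate of $\sigma_k$ is wrong with probability at least $1/4$. Apply this to the sign of $\hat\eta(\psi_k)$. The average risk is then at least

$$\frac18\sum_{k\le d}p_ka_k^q=\frac1{64n}\sum_{k\le d}a_k^{q-2}\ge\frac1{64n}\sum_{k\le d}\frac{\mu_k^r}{(2S)^{(q-2)/2}}\gtrsim\frac wn.\qquad□$$

This proves (8). For $2<q<4$, the minimax risk over $\mathcal B_K$ is therefore $O(1/n)$ if and only if $\sum_k\mu_k^{(q-2)/(4-q)}<\infty$. At $q=3$ the series always converges, and

$$\sup_{\mathcal B_K}R_3(\tilde\eta)\lesssim\frac{(\mathrm{Tr}\,L_K)^{1/2}}n.$$

No $q\in(2,3)$ has this property for all kernels. For example, the series diverges for every such $q$ when

$$K(u,v)=1+\sum_{k\ge1}\frac{\cos2\pi k(u-v)}{k\log^2(k+2)},\qquad u,v\in[0,1].$$

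The rule $\tilde\eta$ is not a linear functional of the new curve. Our last theorem shows that all the optimal moment rates can also be attained by an estimated slope function. One builds $\tilde\eta$ from half of the sample and applies the theorem to the curves of the other half.

**Theorem 3.7.** *Assume (3) and let $q\ge2$. From a rule $\tilde\eta$ with values in $[-1,1]$ and $n'$ further independent curves, one can compute $\bar\beta$ with $\|\bar\beta\|_K\le1$ and*

$$R_q(\langle\cdot,\bar\beta\rangle)\lesssim R_q(\tilde\eta)+1/n'.$$

**Proof:** Index the further curves by $i\le n'$. Let $\gamma=2^{2-q}/q$ and $h_1=0$. Put $e_i=\langle Z_i,h_i\rangle-\tilde\eta(X_i)$, and let $h_{i+1}$ be the projection of $h_i-\gamma e_i|e_i|^{q-2}Z_i$ onto the unit ball.

With $\Delta_i=\tilde\eta(X_i)-\eta_0(X_i)$ we have $\langle Z_i,h_i-f_0\rangle=e_i+\Delta_i$. Young's inequality gives $e_i|e_i|^{q-2}(e_i+\Delta_i)\ge(|e_i|^q-|\Delta_i|^q)/q$. Since $|e_i|\le2$, expanding the square yields

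$$\|h_{i+1}-f_0\|^2\le\|h_i-f_0\|^2-\frac\gamma q\big(|e_i|^q-2|\Delta_i|^q\big).$$

Hence $\sum_i|e_i|^q\le q/\gamma+2\sum_i|\Delta_i|^q$. Take $\bar\beta=L_K^{1/2}\big(\frac1{n'}\sum_{i\le n'}h_i\big)$. As $h_i$ is independent of $Z_i$, convexity bounds its risk by $\frac1{n'}\sum_i\mathbb E|e_i+\Delta_i|^q$. Since $\mathbb E|\Delta_i|^q=R_q(\tilde\eta)$, the claim follows. □

We close the section by comparing these results with earlier work. The mean square rates of [2, 13] were extended to general spectral regularization and smoother slopes in [7], under either kurtosis or boundedness. For bounded features, [11] gives bounds in expectation, and [10] gives sharper confidence bounds under heavy-tailed noise. These prediction bounds all concern $q=2$. After truncation they yield only $n^{-1/(1+\theta)}$ for higher moments over $\mathcal P_\theta$, and Theorem 3.5(i) shows that no analysis of (2) can do better. Rates in stronger norms are obtained in [5], but converting them to $L^q$ requires an embedding of the corresponding interpolation space. The only embedding available here is (3), with a slope that merely belongs to $\mathcal H_K$.

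An elbow in the $L^q$ rate, and the failure of linear estimators, are classical for Sobolev and Besov balls under regular designs [12, 4]. So is the remedy of choosing the amount of smoothing pointwise [9], and (11) is a variant of that idea. Lepskii's principle is used in kernel learning to select one global $\lambda$, see [1], and such a choice falls under Theorem 3.5(i). The classical upper bounds rely on wavelets or local averaging, which a general functional predictor does not offer. Their role is played here by (9), (15) and (17). To our knowledge, the rates (6), (7) for $q>2$, and (8) are new.

Several tools are borrowed. Splitting ridge regression into blocks to handle heavy tails appears in [8]. The identity behind (14) is the second order decomposition of [6, 13], applied to a single vector. The lower bounds use the methods of Fano and Assouad [14], and Theorem 3.7 adapts the analysis of online gradient descent in [3].

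## 4 Concluding Remarks

Boundedness and bounded kurtosis give the same mean square rate, but different protection against large errors. Under (3) and (4), the best possible protection is given by (6) and (7). The effective dimension stops affecting the order of the minimax risk at the fourth moment, and regularized least squares is rate optimal for $q=2$ but for no larger $q$. The proof of Theorem 3.3 uses only the vector $Z$, so it also applies to ordinary kernel regression with a bounded kernel, under the same assumptions on the target, the noise and the effective dimension.

Our rules use known bounds on the predictor, the slope and the noise variance. The rule of Theorem 3.3 also uses $\theta$, although for $q\ge4$ one may always take $\theta=1$, because (3) implies $D(\lambda)\le1/\lambda$. We have not determined whether one can adapt to all these quantities without a logarithmic loss.
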